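# Weighted Constraints and Slow Penalty Growth Let the Standard Augmented Lagrangian Method Escape Infeasible Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

As their penalty parameter tends to infinity, safeguarded augmented Lagrangian methods can converge to any strict local minimizer of the constraint violation. We show that the standard method, which has no safeguards, can be made to escape all such points by rewriting the constraints. We consider feasible problems with $C^2$ data on a periodically parametrized box, and the subproblem solver may return arbitrary local minimizers. Equality constraints are multiplied by explicit weight functions which leave the quadratic penalty function unchanged. For each $\varepsilon>0$, the standard method then reaches an $\varepsilon$-feasible point from every start, provided that the weights are narrow enough and the penalty parameters are nondecreasing and grow slowly. No constraint qualification is needed, and the growth condition is sharp. For inequality constraints which satisfy CPLD at feasible points, a related reformulation gives convergence to the set of KKT points in a weighted mean. On both reformulations, the safeguarded method can still be trapped. Our iteration bound is exponential in the dimension.

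## 1 Introduction

This paper is concerned with the attainment of feasibility by the augmented Lagrangian method (ALM). We compare the *standard ALM* of Hestenes, Powell and Rockafellar [11, 16, 17] with the *modified* or *safeguarded ALM* [2, 7], which keeps the multiplier estimates in its subproblems bounded. The problems under consideration are

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0 \tag{1}$$

and

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ and $g,c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable.

Kanzow and Steck [12] showed by an example that the standard ALM, with local minimizers as subproblem solutions, can have regular feasible limit points which are not KKT points. Safeguarding removes this defect, because the quotient of the multiplier estimate and the penalty parameter then vanishes when the latter diverges. The recent elastic safeguards [5, 9] are built on the same principle. Far from feasibility, all these methods eventually behave like the quadratic penalty method. In particular, they can end at an infeasible local minimizer of the constraint violation.

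To our knowledge, the results which exclude this outcome for general nonconvex constraints need one of three things:

- global solution of the subproblems [5, 7];
- a feasible point which is known in advance [1, 10];
- a regularity condition at *infeasible* points, such as the extended MFCQ [12], an extended quasinormality condition [6], or a Polyak–Łojasiewicz inequality [3].

Conditions of the third kind assume that the troublesome points are absent. We show that the standard ALM needs none of the three if the constraints are suitably represented. Our results are as follows. They apply to periodic data, which covers problems on a box (see Section 2).

1. Replace $c(x)=0$ by $\varphi_j(x)c(x)=0$, where the $\varphi_j$ are explicit trigonometric polynomials with $\sum_j\varphi_j^2=1$. If (2) is feasible and the weights are narrow enough, depending on $c$ and $\varepsilon$, then the standard ALM with constant or slowly growing penalty parameters reaches a point with $\|c(x)\|<\varepsilon$ (Theorem 4.1).
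2. For (1), we apply the weights to a single aggregated constraint. Suppose that (1) is feasible and satisfies CPLD at feasible points. For narrow weights and slow penalty growth, the iterates converge to the set of KKT points in a weighted mean (Theorem 4.3).
3. Neither reformulation removes a strict local minimizer of the violation, and the modified ALM can be trapped at each of them (Proposition 5.1). For the standard ALM, neither the weights nor the slow growth can be dispensed with (Section 5.2).

Thus, the unbounded multipliers which cause the failure in [12] can also provide a guarantee that safeguarding destroys.

Several of the ingredients have a history. Redundant product constraints and multipliers depending on $x$ are used to strengthen convex relaxations [14, 19]. Increasing weights or multipliers in order to leave local minima is a known heuristic for satisfiability problems [15, 18]. On our reformulation, the multiplier update adds a small bump at each visited point, much as in metadynamics [13]. Our proof expands a squared norm term by term, as in the analysis of kernel herding [8], where the points are chosen by global optimization. The new step is an energy inequality for which *local* second-order information suffices (Proposition 3.2).

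The paper is organized as follows. Section 2 states the two methods and introduces the weights. Section 3 contains the energy inequality, and Section 4 the convergence theorems. In Section 5, we discuss the modified ALM and give an example. Section 6 contains some final remarks.

Notation: We write $z_+=\max\{0,z\}$ componentwise, $\|\cdot\|$ for the Euclidean norm, $\nabla g$ for the transposed Jacobian, and $\Delta$ for the Laplacian. On the torus $\mathbb T=\mathbb R^n/(2\pi\mathbb Z)^n$, the symbol $|z|$ denotes the distance from $z$ to $0$. Integrals are taken over $\mathbb T$ with total measure one, and $\|\cdot\|_2$ is the corresponding $L^2$-norm. The indicator function of a set $O$ is $1_O$. The letter $C$ denotes constants which may change from line to line.

## 2 Preliminaries

We assume throughout that $f$, $g$ and $c$ are $2\pi$-periodic in each variable, and we regard them as functions on $\mathbb T$. A problem on a box $[-r,r]^n$ takes this form after the substitution $x_i=r\sin y_i$. Over the interior of the box, this substitution is a local diffeomorphism, so it preserves local minimizers, KKT points and constraint qualifications there. Periodicity ensures that all subproblems have solutions, and we never have to assume that the iterates are bounded.

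Recall that *CPLD* holds at a feasible point $\bar x$ of (1) if every family of active gradients which is positively linearly dependent at $\bar x$ remains linearly dependent near $\bar x$. We use two known consequences of CPLD at $\bar x$.

**(F1)** Near $\bar x$, the distance from $x$ to the feasible set is at most $C\|g_+(x)\|$; see [4].

**(F2)** If $y^k\to\bar x$, $\mu^k\ge0$, $\nabla f(y^k)+\nabla g(y^k)\mu^k\to0$ and $\min\{-g(y^k),\mu^k\}\to0$, then $\bar x$ is a KKT point; see [7, Thm. 3.6].

### 2.1 The Two Methods

For constraints $G(x)\le0$, the augmented Lagrangian is

$$L_\rho(x,\lambda)=f(x)+\frac\rho2\Big\|\Big(G(x)+\frac\lambda\rho\Big)_+\Big\|^2 .$$

**Algorithm 2.1.** *(Standard ALM)*

*(S.0) Choose $\lambda^0\ge0$ and $\rho_0>0$, and set $k:=0$.*

*(S.1) Compute any local minimizer $x^{k+1}$ of $L_{\rho_k}(\cdot,\lambda^k)$.*

*(S.2) Set $\lambda^{k+1}:=(\lambda^k+\rho_kG(x^{k+1}))_+$ and choose $\rho_{k+1}\ge\rho_k$.*

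*(S.3) Increase $k$ by one and return to (S.1).*

The *modified ALM* replaces $\lambda^k$ in (S.1) and (S.2) by some $u^k\ge0$ with $\|u^k\|_\infty\le u^{\max}$. For equality constraints $G(x)=0$, the subscripts $+$ and the sign restrictions are omitted.

The usual penalty rule, cf. [12], has parameters $\gamma>1$ and $\tau\in(0,1)$. It uses $V^{k+1}=\|\lambda^{k+1}-\lambda^k\|/\rho_k$, with $u^k$ in place of $\lambda^k$ for the modified method, and sets

$$\rho_{k+1}=\rho_k\ \text{ if }k=0\text{ or }V^{k+1}\le\tau V^k,\qquad \rho_{k+1}=\gamma\rho_k\ \text{ otherwise.} \tag{3}$$

We also allow other rules. We put $R_k=\rho_0+\dots+\rho_k$ and speak of *slow growth* if

$$\rho_k/R_k\to0. \tag{4}$$

This holds whenever $\rho_{k+1}/\rho_k\to1$, for instance for constant or polynomially growing parameters.

### 2.2 The Weights

For an integer $d\ge1$, let

$$\varphi(z)=\sigma_d\prod_{i=1}^n\cos^{2d}(z_i/2),$$

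where $\sigma_d>0$ is such that $\int\varphi^2=1$. Up to scaling, this is the de la Vallée Poussin kernel. It is an even, nonnegative trigonometric polynomial of degree $d$ in each variable.

Let $z_1,\dots,z_J$ be the points of the uniform grid on $\mathbb T$ with $2d+1$ points per coordinate. The weights are

$$\varphi_j(x)=J^{-1/2}\varphi(z_j-x),\qquad j=1,\dots,J.$$

Averaging over the grid integrates trigonometric polynomials of degree at most $2d$ in each variable exactly. Hence

$$\sum_j\varphi_j(x)\varphi_j(y)=\int\varphi(z-x)\varphi(z-y)\,dz=:K(x-y). \tag{5}$$

The kernel $K=\varphi*\varphi$ is strictly positive, and $K(0)=1$. In particular, $\sum_j\varphi_j^2=1$.

Write $\bar\varphi=\int\varphi$, so that $\int K=\bar\varphi^2$. The mean value of $\cos^{2k}(t/2)$ is $p_k=4^{-k}\binom{2k}{k}$, and $(4k)^{-1/2}\le p_k\le(2k)^{-1/2}$. This gives

$$\bar\varphi^2=\Big(\frac{p_d^2}{p_{2d}}\Big)^n\ge(4d)^{-n/2},\qquad \int\|\nabla\varphi\|^2=nd^2\,\frac{p_{2d-1}-p_{2d}}{p_{2d}}=\frac{nd^2}{4d-1}. \tag{6}$$

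The next lemma expresses that $\varphi$ and $K$ concentrate at the origin as $d$ grows.

**Lemma 2.2.** *There are numbers $\eta_d\to0$ such that both $\chi=\varphi$ and $\chi=K$ satisfy*

$$|z|\chi(z)+|z|^2\|\nabla\chi(z)\|\le\eta_d\Big(\chi(z)+\int\chi\Big)\qquad\text{for all }z\in\mathbb T.$$

*Proof.* Put $s=d^{-2/5}$, and let $r_d$ denote any sequence which decays faster than every power of $d$. We claim that

$$\chi(z)\le r_d\int\chi\quad\text{for }|z|\ge2s,\qquad \|\nabla\chi\|\le ds\,\chi+r_d\int\chi\quad\text{on }\mathbb T. \tag{7}$$

We have $\cos(t/2)\le e^{-t^2/8}$ on $[-\pi,\pi]$ and $\sigma_d\le(4d)^{n/2}\bar\varphi$. Hence, for $|z|\ge s$, both $\varphi(z)$ and $\|\nabla\varphi(z)\|$ are at most

$$\sqrt n\,d\,\sigma_d\,e^{-ds^2/8}\le r_d\bar\varphi .$$

For $|z|\le s$, the identity $\partial_i\varphi=-d\tan(z_i/2)\varphi$ gives $\|\nabla\varphi\|\le ds\,\varphi$. This proves (7) for $\varphi$.

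Convolution with $\varphi$ yields the second inequality in (7) for $K$. The first holds for $K$ because, if $|z|\ge2s$, one of the two arguments in $\int\varphi(t)\varphi(z-t)\,dt$ has modulus at least $s$.

By (7), the left-hand side in the lemma is at most $(2s+4ds^3)\chi(z)+r_d\int\chi$ for $|z|\le2s$, and at most $r_d\int\chi$ otherwise. Since $ds^3=d^{-1/5}$, the result follows. □

## 3 An Energy Inequality

This section contains the main tool of the paper. We call a bounded, lower semicontinuous function $W:\mathbb T\to\mathbb R$ *admissible* if there are a positive function $\omega$ with Lipschitz gradient and a nonempty open set $O$ such that

$$W\ge\frac{\Delta\omega}{\omega}+1_O\qquad\text{almost everywhere.} \tag{8}$$

Later, $\omega$ will be a truncated reciprocal of the constraint violation, and $O$ a neighbourhood of the feasible set.

**Lemma 3.1.** *If $W$ is admissible, there are a Lipschitz function $P\le W$ and a number $\kappa>0$ such that*

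$$E(F):=\int\big(\|\nabla F\|^2+PF^2\big)\ge\kappa\int F^2\qquad\text{for all }F\in H^1(\mathbb T).$$

*Proof.* The functions $P_\ell(x)=\min_y\{W(y)+\ell|x-y|\}$ are Lipschitz and uniformly bounded, and they increase pointwise to $W$. If the assertion is false, there are $F_\ell$ with $\|F_\ell\|_2=1$ and

$$\int\big(\|\nabla F_\ell\|^2+P_\ell F_\ell^2\big)\le1/\ell .$$

This sequence is bounded in $H^1$. A subsequence therefore converges weakly in $H^1$ and strongly in $L^2$ to some $F$ with $\|F\|_2=1$. Since $(P_\ell)$ is increasing, we obtain $\int(\|\nabla F\|^2+P_\ell F^2)\le0$ for each fixed $\ell$. By monotone convergence, the same holds with $W$ in place of $P_\ell$.

Integration by parts gives the classical ground state identity

$$\int\Big(\|\nabla F\|^2+\frac{\Delta\omega}{\omega}F^2\Big)=\int\omega^2\|\nabla(F/\omega)\|^2 .$$

Together with (8), it follows that $\int\omega^2\|\nabla(F/\omega)\|^2+\int_OF^2\le0$. Hence $F$ is a constant multiple of $\omega$ which vanishes on $O$. Thus $F=0$, a contradiction. □

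**Proposition 3.2.** *Let $W$ be admissible, let $e:\mathbb T\to\mathbb R^m$ be a $C^2$ map with $\|e\|\le1$, and let $D$ be an open set on which $\|e\|=1$. Then there are $d_0,\kappa_0,C>0$ with the following property. For all $d\ge d_0$, all $y^0,\dots,y^N\in D$ and all $a_0,\dots,a_N\ge0$, the functions*

$$U_k(x)=\sum_{l<k}a_l\,e(x)^Te(y^l)\,K(x-y^l)$$

*satisfy*

$$\kappa_0\,d^{-n/2}\Big(\sum_{k=0}^Na_k\Big)^2\le\sum_{k=0}^Na_k\,(WU_k-\Delta U_k)(y^k)+Cd\sum_{k=0}^Na_k^2 . \tag{9}$$

*Proof.* All constants in this proof depend only on $W$, $e$ and $n$. Take $P$, $\kappa$ and $E$ from Lemma 3.1. Define $\Psi(x)=e(x)\varphi(\cdot-x)\in L^2(\mathbb T;\mathbb R^m)$ and

$$H(x,y)=\langle\Psi(x),\Psi(y)\rangle=e(x)^Te(y)K(x-y),$$

$$Q(x,y)=\sum_{i=1}^n\langle\partial_i\Psi(x),\partial_i\Psi(y)\rangle+\int P(z)\varphi(z-x)\varphi(z-y)\,dz .$$

The kernel $Q$ is symmetric, and $Q(x,x)\le Cd$ by (6).

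*Step 1.* We show that, for $x,y\in D$,

$$Q(x,y)\le W(x)H(x,y)-\Delta_xH(x,y)+C\eta_d\big(K(x-y)+\bar\varphi^2\big). \tag{10}$$

The first sum in $Q$ equals $\sum_i\partial_{x_i}\partial_{y_i}H$. Since $\partial_{x_i}+\partial_{y_i}$ annihilates $K(x-y)$, we have

$$\sum_i\partial_{x_i}\partial_{y_i}H+\Delta_xH=\sum_i\partial_{x_i}\big[t_i(x,y)K(x-y)\big], \tag{11}$$

where $t_i(x,y)=\partial_ie(x)^Te(y)+e(x)^T\partial_ie(y)$. On $D$ we have $e^T\partial_ie=0$, and therefore

$$t_i(x,y)=-\big(\partial_ie(x)-\partial_ie(y)\big)^T\big(e(x)-e(y)\big).$$

It follows that $|t_i|\le C|x-y|^2$ and $|\partial_{x_i}t_i|\le C|x-y|$. By Lemma 2.2, the modulus of (11) is at most $C\eta_d(K(x-y)+\bar\varphi^2)$.

Next, $P(z)\le W(x)+C|z-x|$. Hence Lemma 2.2 bounds the integral in $Q$ from above by

$$W(x)K(x-y)+C\eta_d\big(K(x-y)+\bar\varphi^2\big).$$

Finally, $W$ is bounded and $|K(x-y)-H(x,y)|\le C|x-y|K(x-y)$. One more application of Lemma 2.2 gives (10).

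*Step 2.* Put $F=\sum_ka_k\varphi(\cdot-y^k)$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_{k,l}a_ka_lK(y^k-y^l)=\|F\|_2^2,\qquad \bar\varphi^2\Big(\sum_ka_k\Big)^2=\Big(\int F\Big)^2\le\|F\|_2^2 . \tag{12}$$

Let $S=\sum_{k,l}a_ka_lQ(y^k,y^l)$. By symmetry, $S$ is the sum of its diagonal terms plus twice the sum over $l<k$. Since $U_k=\sum_{l<k}a_lH(\cdot,y^l)$, we obtain from (10) and (12) that

$$S\le2\sum_ka_k(WU_k-\Delta U_k)(y^k)+Cd\sum_ka_k^2+C\eta_d\|F\|_2^2 . \tag{13}$$

*Step 3.* We bound $S$ from below. With $Z_i=\sum_ka_k\partial_i\Psi(y^k)$, we have

$$S=\sum_i\|Z_i\|_2^2+\int PF^2,\qquad \partial_i\Psi(y)(z)=\partial_ie(y)\varphi(z-y)-e(y)\partial_i\varphi(z-y).$$

For $y\in D$ and $z\in\mathbb T$, Taylor's theorem and $e(y)^T\partial_ie(y)=0$ give

$$|e(z)^T\partial_ie(y)|\le C|z-y|,\qquad |1-e(z)^Te(y)|\le C|z-y|^2 .$$

Lemma 2.2 now shows that

$$|e(z)^TZ_i(z)+\partial_iF(z)|\le C\eta_d\Big(F(z)+\int F\Big).$$

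Since $\|e\|\le1$, this implies $\|\nabla F\|_2\le(\sum_i\|Z_i\|_2^2)^{1/2}+C\eta_d\|F\|_2$. Consequently,

$$S\ge E(F)-C\eta_d\big(\|\nabla F\|_2^2+\|F\|_2^2\big). \tag{14}$$

By Lemma 3.1 and the boundedness of $P$, both $\|F\|_2^2$ and $\|\nabla F\|_2^2$ are at most $CE(F)$. For large $d$, the terms containing $\eta_d$ in (13) and (14) therefore add up to at most $E(F)/2$. We arrive at

$$\frac\kappa2\|F\|_2^2\le2\sum_ka_k(WU_k-\Delta U_k)(y^k)+Cd\sum_ka_k^2 .$$

Inequality (9) follows from (12) and (6). □

To apply the proposition, we use the following form of the product rule. If $h>0$ and $U$ are $C^2$ functions and $v=hU$, then

$$h\,\Delta(1/h)\,U-\Delta U=-\frac{\Delta v}{h}-2\nabla(1/h)^T\nabla v . \tag{15}$$

The right-hand side is nonpositive at every local minimizer of $v$, however large $U$ may be.

## 4 Convergence of the Standard Method

### 4.1 Equality Constraints

We replace (2) by

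$$\min\ f(x)\quad\text{s.t.}\quad G(x):=\big(\varphi_j(x)c(x)\big)_{j=1}^J=0. \tag{16}$$

By (5),

$$G(x)^TG(y)=c(x)^Tc(y)K(x-y),\qquad \|G(x)\|=\|c(x)\| .$$

Hence (2) and (16) have the same feasible set and the same quadratic penalty function. The multiplier term in the subproblems is determined by

$$(\lambda^k-\lambda^0)^TG(x)=\sum_{l<k}\rho_l\,c(x)^Tc(x^{l+1})K(x-x^{l+1}). \tag{17}$$

Since $K$ is a product of univariate trigonometric polynomials, the method with $\lambda^0=0$ can be run without ever forming the $mJ$ constraints.

The next theorem permits very inexact subproblem solutions. In place of (S.1), it only requires that, for some constant $\beta\ge0$,

$$\|\nabla_xL_{\rho_k}(x^{k+1},\lambda^k)\|\le\beta\rho_k,\qquad \Delta_xL_{\rho_k}(x^{k+1},\lambda^k)\ge-\beta\rho_k . \tag{18}$$

Local minimizers satisfy (18) with $\beta=0$.

**Theorem 4.1.** *Let (2) be feasible and let $\varepsilon>0$. There is a $d_0$, depending only on $c$ and $\varepsilon$, with the following property. For all $d\ge d_0$ and all $\lambda^0,\rho_0,\beta$, there is a positive integer $M$ such that every run of the standard ALM on (16) which obeys (18) satisfies the following.*

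*(a) If $R_N>M\rho_N$, then $\|c(x^{k+1})\|<\varepsilon$ for some $k\le N$.*

*(b) If the penalty parameter is constant, or follows rule (3) with $\gamma\le1+1/(2M)$, then such an iterate occurs within $2M$ iterations.*

*(c) If $\inf_k\rho_k/R_k=0$, then $\|c(x^k)\|<\varepsilon$ for infinitely many $k$.*

*For $\lambda^0=0$, one can take $M\le Cd^{1+n/2}$ with $C$ independent of $d$.*

*Proof.* Choose a smooth function $\nu:[0,\infty)\to(0,\infty)$ which is constant near $0$ and satisfies $\nu(t)\ge t$, with equality for $t\ge\varepsilon/2$. Put

$$h=\nu(\|c\|),\quad e=c/h,\quad D=\{\|c\|>\varepsilon/2\},\quad O=\{\|c\|<\varepsilon\},\quad W=h\,\Delta(1/h)+1_O .$$

The open set $O$ is nonempty because (2) is feasible. Hence $W$ is admissible with $\omega=1/h$. Let $d_0$ be given by Proposition 3.2, and let $d\ge d_0$.

(a) Suppose that $y^k:=x^{k+1}\notin O$ for $k=0,\dots,N$. Put $a_k=\rho_kh(y^k)$ and $A=\sum_{k\le N}a_k$. By (17), the function $v_k=hU_k$ differs from

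$$L_{\rho_k}(\cdot,\lambda^k)-L_{\rho_k}(\cdot,\lambda^0)$$

by a constant. Since $\rho_k\ge\rho_0$, the first and second derivatives of $L_{\rho_k}(\cdot,\lambda^0)$ are bounded by a constant multiple of $\rho_k$. Thus (18) yields a constant $B$ with

$$\|\nabla v_k(y^k)\|\le B\rho_k,\qquad \Delta v_k(y^k)\ge-B\rho_k .$$

If $\lambda^0=0$, then $B$ is independent of $d$, because $\|G\|=\|c\|$.

Outside $O$, we have $W=h\Delta(1/h)$. Hence (15) gives $(WU_k-\Delta U_k)(y^k)\le CB\rho_k$. Using $\rho_k\le\rho_N$ and $a_k\le C\rho_N$ in (9), we obtain

$$\kappa_0d^{-n/2}A^2\le C(B+d)\rho_NA .$$

On the other hand, $A\ge\varepsilon R_N$. Therefore $R_N\le M\rho_N$ with $M=\lceil C(B+d)d^{n/2}/(\kappa_0\varepsilon)\rceil$. This proves (a) and the bound on $M$.

(b) In both cases, $\rho_{N-i}/\rho_N\ge(1+\frac1{2M})^{-i}\ge1-\frac i{2M}$. For $N=2M-1$, summation over $i$ gives $R_N/\rho_N\ge M+\frac12$, so that (a) applies.

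(c) For any $k_0$, the quotients $(\rho_{k_0}+\dots+\rho_N)/\rho_N\ge R_N/\rho_N-k_0$ are unbounded. Since $d_0$ does not depend on the initial data, we may apply (a) to the run which starts from $(\lambda^{k_0},\rho_{k_0})$. □

Note that nothing has been assumed about the gradients of $c$, or about the number and depth of the local minimizers of $\|c\|$.

### 4.2 Inequality Constraints

We now turn to (1), for which we obtain exact feasibility and stationarity in the limit with one fixed value of $d$. Let $X$ be the feasible set and $\Phi=\|g_+\|^2$. We need the condition

$$\frac{\|\nabla\Phi(x)\|}{\Phi(x)}\to\infty\qquad\text{as }\Phi(x)\downarrow0 . \tag{19}$$

It concerns only an arbitrarily small neighbourhood of $X$, and it holds in two standard situations.

**Lemma 4.2.** *Condition (19) holds if CPLD holds at every feasible point. It also holds if $g$ is real analytic.*

*Proof.* Assume CPLD, and let $\hat x$ be a feasible point nearest to $x$. By (F1) and compactness, $\|x-\hat x\|\le C\Phi(x)^{1/2}$. Taylor's theorem gives $\nabla g_i(x)^T(x-\hat x)\ge g_i(x)-C\|x-\hat x\|^2$. Hence

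$$\nabla\Phi(x)^T(x-\hat x)\ge2\Phi(x)-C\Phi(x)^{3/2},$$

so that $\|\nabla\Phi\|\ge\Phi^{1/2}/C$ wherever $\Phi$ is small.

If $g$ is analytic, then $\Phi$ and $\nabla\Phi$ agree at each point with the value and gradient of one of the finitely many analytic functions $\sum_{i\in I}g_i^2$. The Łojasiewicz gradient inequality and compactness give $\|\nabla\Phi\|\ge\Phi^\vartheta/C$ for some $\vartheta<1$ wherever $\Phi$ is small. □

Fix any $\delta>0$ and let $\theta(t)=t^{1/2}e^{-\delta/t}$, with $\theta(0)=0$. This function is smooth and strictly increasing on $[0,\infty)$. With $h=\theta(\Phi)$, we replace (1) by

$$\min\ f(x)\quad\text{s.t.}\quad G(x):=\big(\varphi_j(x)h(x)\big)_{j=1}^J\le0. \tag{20}$$

These constraints are continuously differentiable and describe the set $X$. The infeasibility measure $\|G_+\|^2=\Phi e^{-2\delta/\Phi}$ lies between $\Phi-2\delta$ and $\Phi$. It has the same local minimizers and stationary points as $\Phi$.

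**Theorem 4.3.** *Let (1) be feasible and satisfy (19). There is a $d_0$, depending only on $g$ and $\delta$, such that the following holds for all $d\ge d_0$ and every run of Algorithm 2.1 on (20) with slow growth (4).*

*(a) The iterates approach $X$ in the mean, that is,*

$$\frac1{R_N}\sum_{k=0}^N\rho_k\operatorname{dist}(x^{k+1},X)\to0 . \tag{21}$$

*(b) Every feasible limit point at which $g$ satisfies CPLD is a KKT point of (1). If CPLD holds on all of $X$, then (21) remains true with $X$ replaced by the set of KKT points of (1).*

*(c) If $f$ is constant and $(\rho_k)$ is bounded, then every limit point is feasible.*

*Proof.* We first construct an admissible function. For an infeasible point $y$, let

$$\Phi_y=\sum_{i:\,g_i(y)\ge0}g_i^2,\qquad h_y=\theta(\Phi_y).$$

Then $h_y\ge h$ near $y$, with equality at $y$. The functions $h_y$ are $C^2$, and there are only finitely many different ones. With $b(t)=\theta'(t)/\theta(t)=\delta/t^2+1/(2t)$, define

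$$W_0(y):=\big(h_y\,\Delta(1/h_y)\big)(y)=(b^2-b')\|\nabla\Phi(y)\|^2-b\,\Delta\Phi_y(y),$$

where $b$ and $b'$ are evaluated at $\Phi(y)$. The function

$$y\mapsto\Delta\Phi_y(y)=2\sum_{g_i(y)\ge0}\|\nabla g_i(y)\|^2+2\sum_ig_i(y)_+\,\Delta g_i(y)$$

is bounded and upper semicontinuous. It equals $\Delta\Phi$ almost everywhere, since $\nabla g_i=0$ almost everywhere on $\{g_i=0\}$. Hence, outside $X$, the function $W_0$ is lower semicontinuous and equals $h\Delta(1/h)$ almost everywhere. As $b'<0$, condition (19) yields

$$W_0\ge b\,\big(\delta\|\nabla\Phi\|^2/\Phi^2-C\big)\to\infty\qquad\text{as }\Phi\downarrow0 .$$

Setting $W_0=+\infty$ on $X$, we obtain a lower semicontinuous function on $\mathbb T$.

Choose $t_0>0$ such that $W_0\ge1$ wherever $1/h\ge t_0$. Let $q$ be smooth, concave and nondecreasing, with $q(t)=t$ for $t\le t_0$ and $q$ constant on $[2t_0,\infty]$. Then $\omega=q(1/h)$ is positive and has a Lipschitz gradient. Almost everywhere outside $X$,

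$$\frac{\Delta\omega}\omega\le\frac{q'(1/h)}{h\,q(1/h)}\,W_0\le W_0 .$$

Indeed, the fraction lies in $[0,1]$ by concavity, and it equals one wherever $W_0<1$. On the nonempty open set $O=\{h<1/(2t_0)\}$, we have $\Delta\omega=0$ and $W_0\ge1$. Thus

$$W=\min\{W_0,\ 1+\operatorname{ess\,sup}\Delta\omega/\omega\}$$

is admissible.

Let $d_0$ be given by Proposition 3.2 for the scalar function $e\equiv1$ and $D=\mathbb T$. Fix $d\ge d_0$. From now on, constants may depend on $d$, $f$, $\lambda^0$ and $\rho_0$. Put

$$y^k=x^{k+1},\qquad a_k=\rho_kh(y^k),\qquad A_N=\sum_{k\le N}a_k,\qquad w=\sum_j\lambda_j^0\varphi_j\ge0 .$$

Since $G\ge0$, the positive parts in Algorithm 2.1 have no effect. By (5), up to an additive constant,

$$L_{\rho_k}(\cdot,\lambda^k)=f+(w+U_k)h+\frac{\rho_k}2h^2,\qquad U_k=\sum_{l<k}a_lK(\cdot-y^l)\ge0 . \tag{22}$$

This expression is nondecreasing in $h\ge0$. Therefore, if $y=y^k$ is infeasible, it remains a local minimizer when $h$ is replaced by the $C^2$ function $h_y$.

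(a) Fix $\xi>0$. Suppose first that $h(y)\ge\xi$ for $y=y^k$. The optimality conditions show that $v=h_yU_k$ satisfies $\|\nabla v(y)\|\le C\rho_k$ and $\Delta v(y)\ge-C\rho_k$. From (15), $W\le W_0$ and $U_k\ge0$, we obtain

$$a_k(WU_k-\Delta U_k)(y^k)\le C_\xi\,\rho_ka_k .$$

If $h(y^k)<\xi$, we use only the boundedness of $W$, $K$ and $\Delta K$. For $k\le N$, it gives

$$a_k(WU_k-\Delta U_k)(y^k)\le C\xi\rho_kA_N ,$$

with $C$ independent of $\xi$. Inserting both estimates into (9) yields

$$A_N\le C_\xi\,\rho_N+C\xi R_N .$$

Since $\xi$ is arbitrary, (4) implies $A_N/R_N\to0$. By compactness, for every $\varepsilon>0$ there is a $C_\varepsilon$ with $\operatorname{dist}(\cdot,X)\le\varepsilon+C_\varepsilon h$. This proves (21).

(b) Let $y^k\to\bar x\in X$ along a subsequence. If $y^k$ is feasible infinitely often on this subsequence, then $\nabla f(\bar x)=0$ by (22), because $h$ and $\nabla h$ vanish on $X$. We may thus assume that all $y^k$ are infeasible. Stationarity at $y^k$ reads

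$$\nabla f+z^k+h\nabla w+h\nabla U_k=0,\qquad z^k:=(w+U_k+\rho_kh)\,h\,b(\Phi)\nabla\Phi .$$

Since $K$ is smooth and strictly positive, $\|\nabla U_k\|\le CU_k$. Therefore

$$\|h\nabla U_k\|\le\frac{C\|z^k\|}{b(\Phi)\|\nabla\Phi\|},$$

and the denominator tends to infinity by (19). As $h\nabla w\to0$, it follows that $(z^k)$ is bounded and $\nabla f(y^k)+z^k\to0$. Moreover, $z^k=\nabla g(y^k)\mu^k$, where $\mu^k$ is a nonnegative multiple of $g_+(y^k)$. Hence $\min\{-g(y^k),\mu^k\}\to0$, and (F2) shows that $\bar x$ is a KKT point.

Now let CPLD hold on $X$, and let $\varepsilon>0$. By what we have just proved, there is a $\xi>0$ such that $y^k$ lies within $\varepsilon$ of the KKT set whenever $k$ is large and $h(y^k)<\xi$. The indices $k\le N$ with $h(y^k)\ge\xi$ have total weight $\sum\rho_k\le A_N/\xi=o(R_N)$. This gives the second assertion.

(c) Let $y=y^k$ be infeasible and put $\tilde U=U_k+w+\rho_kh_y/2\ge0$. Since $f$ is constant, $y$ is a local minimizer of $h_y\tilde U$. By (15), we have $(W\tilde U-\Delta\tilde U)(y)\le0$. Hence $(WU_k-\Delta U_k)(y)\le C\rho_k$, with a constant which is independent of $h(y)$. Feasible iterates have $a_k=0$, so (9) gives $A_N\le C\rho_N$. For bounded $(\rho_k)$, this means $\sum_kh(x^{k+1})<\infty$, and the claim follows. □

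For a constant penalty parameter, (21) is an ordinary average. If CPLD holds on $X$, then after discarding a set of iterations of density zero, all limit points are KKT points of (1). In contrast to [12, Thms. 2.4 and 2.7], no constraint qualification at infeasible points is involved.

## 5 The Modified Method and an Example

###5.1 The Modified Method

The following elementary result shows that the weights do not give the modified ALM a comparable guarantee. Let $\Theta=\|G_+\|^2$ for inequality constraints and $\Theta=\|G\|^2$ for equality constraints. For (16) and (20), the strict local minimizers of $\Theta$ are those of the original violation, whatever the value of $d$.

**Proposition 5.1.** *Let $G$ be periodic and continuously differentiable, let $\hat x$ be an infeasible strict local minimizer of $\Theta$, and fix $u^{\max}$.*

*(a) For every prescribed sequence $\rho_k\uparrow\infty$, the modified ALM has a run with $x^k\to\hat x$. The same holds for rule (3) if $\rho_0$ is sufficiently large.*

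*(b) Assume also that $\hat x$ is an isolated stationary point of $\Theta$. Suppose that each $x^{k+1}$ is joined to $x^k$ by a path on which $L_{\rho_k}(\cdot,u^k)\le L_{\rho_k}(x^k,u^k)$. If $x^0$ is sufficiently close to $\hat x$ and $\rho_0$ is sufficiently large, then $\Theta(x^k)\ge\Theta(\hat x)>0$ for all $k$.*

*Proof.* As $\rho\to\infty$, the functions $(2/\rho)L_\rho(\cdot,u)$ and their gradients converge to $\Theta$ and $\nabla\Theta$, uniformly in $x$ and in $\|u\|_\infty\le u^{\max}$. Let $B$ be a closed ball around $\hat x$ on which $\hat x$ is the only minimizer of $\Theta$. The minimizers of $L_\rho(\cdot,u)$ over $B$ then converge to $\hat x$. For large $\rho$, they are interior points of $B$ and hence local minimizers.

This proves (a) for prescribed parameters. Under rule (3), the same choice of iterates gives $V^{k+1}\ge\Theta(\hat x)^{1/2}$. The test therefore fails infinitely often, so that $\rho_k\to\infty$.

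For (b), shrink $B$ so that it contains no other stationary point of $\Theta$. Choose a smaller concentric closed ball $B'$ with $\max_{B'}\Theta<\min_{\partial B}\Theta$. For large $\rho$, this inequality also holds for $L_\rho(\cdot,u)$, and all stationary points of $L_\rho(\cdot,u)$ in $B$ lie in $B'$. If $x^k\in B'$, the path to $x^{k+1}$ cannot meet $\partial B$, and so $x^{k+1}\in B'$. The claim follows by induction. □

For prescribed parameters, part (a) uses only that $u^k/\rho_k\to0$. This is the property on which both the rigid and the elastic safeguards are based.

### 5.2 An Example

Let $n=m=1$ and $\alpha\in(0,1)$, and consider (2) with

$$f=0,\qquad c(x)=\sin^2x+\alpha\cos x .$$

The problem is feasible, since $c(\pi/2)=1$ and $c(\pi)=-\alpha$. On $B=[-\pi/2,\pi/2]$, we have

$$c(x)-\alpha=(1-\cos x)(1+\cos x-\alpha)\ge0,$$

with equality only at $x=0$. Hence the origin is an infeasible strict local minimizer of the violation, and Proposition 5.1 applies for every $d$. We now examine the standard ALM with $\lambda^0=0$.

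Suppose that $x^1=\dots=x^k=0$. By (17), the next subproblem is to minimize

$$\alpha R_{k-1}\,c(x)K(x)+\frac{\rho_k}2c(x)^2 .$$

This function is even, so the origin is stationary again. Thus first-order stationarity alone would not suffice in Theorem 4.1. Without weights, that is, with $K\equiv1$, the origin is even a strict local minimizer of every subproblem.

With weights, (6) gives $K''(0)=-d^2/(4d-1)$, and the second derivative at the origin is

$$\alpha R_{k-1}\Big(2-\alpha-\frac{\alpha d^2}{4d-1}\Big)+\alpha\rho_k(2-\alpha).$$

For large $d$, it becomes negative as soon as $R_{k-1}/\rho_k$ is large. The iterates must then move, and Theorem 4.1 shows that they cannot keep circulating in $B$ either.

Finally, we show that the restriction on the penalty parameters is necessary.

**Proposition 5.2.** *Consider either a prescribed nondecreasing sequence with $\inf_k\rho_k/R_k>0$, or rule (3) with fixed $\gamma$ and $\tau$. If $\alpha$ is sufficiently small, then for every $d$ the standard ALM on (16) has a run with $c(x^k)\ge\alpha$ for all $k\ge1$.*

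*Proof.* Start from $\lambda^0=0$, and let $x^{k+1}$ minimize $\|\lambda^k+\rho_kG(x)\|$ over $B$. This is the same as minimizing $L_{\rho_k}(\cdot,\lambda^k)$ over $B$.

We claim that $R_k\le\Gamma\rho_k$ for all $k$, with a constant $\Gamma$ such that $\alpha\Gamma<1/2$ for small $\alpha$. For a prescribed sequence, this is clear. Under rule (3), we have $V^{k+1}=c(x^{k+1})\in[\alpha,2]$. Hence each value of the penalty parameter is used at most $2+\log(2/\alpha)/\log(1/\tau)$ times. We can therefore take $\Gamma=O(\log(1/\alpha))$, which proves the claim.

Comparison with $x=0$ gives $\|\lambda^{k+1}\|\le\|\lambda^k\|+\alpha\rho_k$. By induction, both $\|\lambda^k\|$ and $\|\lambda^{k+1}\|$ are at most $\alpha R_k<\rho_k/2$. At the endpoints of $B$, however,

$$\|\lambda^k+\rho_kG(\pm\pi/2)\|\ge\rho_k-\|\lambda^k\|>\rho_k/2 .$$

Thus $x^{k+1}$ is an interior point of $B$, and hence a local minimizer of the subproblem. □

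Among prescribed nondecreasing sequences, the condition $\inf_k\rho_k/R_k=0$ is therefore necessary and sufficient for the conclusion of Theorem 4.1(c) to hold for all feasible problems and all $\varepsilon>0$. Likewise, the bound on $\gamma$ in Theorem 4.1(b) has to depend on the problem.

## 6 Final Remarks

We have seen that the comparison between the two methods depends on how the constraints are written. With large penalty parameters, the modified ALM inherits every infeasible strict local minimizer of the violation. The multipliers of the standard ALM keep a record of the points visited. With narrow weights and slow penalty growth, this record forces any local solver to reach the vicinity of the feasible set.

The results do not assert efficiency. The threshold $d_0$ comes from a compactness argument, the iteration bound is exponential in $n$, and the values of $\gamma$ which we cover may be far closer to one than those used in practice. A high worst-case cost is to be expected, since the choice $c=f-\min f$ turns Theorem 4.1 into a statement about global minimization.

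Two questions remain open. One is whether structured problems admit much smaller families of weights, for instance weights which depend only on the variables of each individual constraint. The other is whether the conclusion of Theorem 4.3 holds for a representation which is not degenerate on the feasible set, so that it can be combined with the fast local convergence of the ALM.
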